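\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPi}{\mathbf{\Pi}}
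\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\As}{\mathbf{A}^{\star}}
\newcommand{\Us}{\mathbf{U}^{\star}}
\newcommand{\Ust}{\mathbf{U}^{\star\top}}
\newcommand{\Vs}{\mathbf{V}^{\star}}
\newcommand{\Vst}{\mathbf{V}^{\star\top}}
\newcommand{\ds}{\delta^{\star}}
\newcommand{\smalltitle}[1]{\medskip\noindent\textbf{#1}}

\title{Implicit Invariance Learning in One Induction:\\ A Short Proof for Multi-Environment Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on several environments should keep the signal they share and discard the signal that varies. Xu, Gu and Fang proved that large step size SGD does so in over-parameterized matrix sensing, provided each batch comes from a single environment. We give a short, self-contained proof of their main theorem. After a scalar rescaling, the invariant part of the iterate follows a perturbed orthogonalization iteration, and the rest obeys a stable random linear recursion. Three short lemmas and one induction then cover the whole run, with no division into phases. The assumptions and parameter ranges are unchanged, and the rate improves by a factor of at least $M_1\log d$. Our bound also contains an initialization term $\sqrt d\,\alpha^2<d^{-3.5}$ that the original statement omits. We show that this term is necessary in general, and that it can be dropped whenever the batches are underdetermined.
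\end{abstract}

\section{Introduction}

An over-parameterized model can fit its data in many ways, and the training algorithm decides which fit is returned. When the data come from several environments, this includes the decision whether to fit signals that change from one environment to the next. Xu, Gu and Fang~\cite{xgf} studied the question in matrix sensing, where environment $e$ measures the sum of an invariant matrix $\As$ and a spurious matrix $\mA^{(e)}$. They showed that SGD on pooled data learns the biased target $\As+\E_e\mA^{(e)}$, whereas \texttt{HeteroSGD}, which draws each batch from one environment, learns $\As$.

The mechanism is simple. A spurious coordinate is repeatedly multiplied by a random number $1+\eta\xi$, and such products shrink when $\xi$ has large variance. The proof in~\cite{xgf} is much longer than this explanation. It follows three coupled components through two phases, using six auxiliary sequences, fifteen lemmas and two intermediate theorems. So \emph{how much of this structure does the theorem need?}

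This paper shows that two components, two auxiliary sequences and three lemmas suffice. The proof rests on the following observation.

\begin{quote}\it
Divided by its noiseless size, the invariant part starts with orthonormal rows, and a noiseless step can only improve their orthonormality. Everything else is driven by a random linear system whose output is bounded by a fixed multiple of its input. Both facts hold from the first step to the last.
\end{quote}

Write $\alpha$ for the initialization scale and $\ds$ for the rescaled isometry constant of~\cite{xgf}, which is recalled in Theorem~\ref{thm:main}.

\begin{theorem}[Main result, informal]
Under the hypotheses of~\cite[Theorem 2]{xgf}, with probability at least $0.995$ the output of $\mathtt{HeteroSGD}$ satisfies
\[
\|\mU_T\mU_T^\top-\As\|_F\lesssim \ds\log d+\sqrt d\,\alpha^2 .
\]
The last term can be dropped if a batch has fewer than $d(d+1)/2$ measurements. It cannot be dropped in general.
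\end{theorem}

Three changes shorten the argument.
\begin{itemize}
\item \emph{Rescaling removes the phases.} One polynomial identity (Lemma~\ref{lem:orth}) replaces the upper and lower envelopes for the singular values, the growth analysis and the local stability analysis.
\item \emph{One linear estimate handles all other directions.} Lemma~\ref{lem:linear} uses a single supermartingale. It replaces the calibration line, the reflected and absorbed controller, the array of restarted processes and their stopping times. Since we split the iterate along an orthogonal projection, its Gram matrix also has no cross terms to estimate.
\item \emph{The measurement error is bounded directly in Frobenius norm.} With Lemma~\ref{lem:rip}, the triangle inequality replaces the six-term expansion of the squared norm of the residual.
\end{itemize}
Beyond elementary linear algebra and calculus, we use only Ville's maximal inequality.

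\smalltitle{Notations.}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle\mA,\mB\rangle=\tr(\mB^\top\mA)$. For vectors, $\|\cdot\|$ is the Euclidean norm. All projections are orthogonal. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Such constants never depend on the parameters $M_1,M_2$ below.

\section{Related Works}

\noindent\textbf{Implicit Invariance Learning.}
The model and the theorem are due to Xu, Gu and Fang~\cite{xgf}, and theirs is the only earlier proof we know. We retain three of their ideas: the scalar sequence describing noiseless growth, the comparison of each spurious coordinate with a scalar process, and the use of the power $2/3$ to obtain a supermartingale. They credit the use of a concave potential to HaoChen et al.~\cite{haochen}.

\smalltitle{Implicit Regularization in Matrix Sensing.}
For a fixed target, gradient descent from a small initialization was analyzed by Li, Ma and Zhang~\cite{lmz} and by St\"oger and Soltanolkotabi~\cite{ss}. Wind~\cite{wind} allows changing measurements and adversarial perturbations. These works treat general condition numbers and proceed in phases. The perturbations in~\cite{wind} must be small relative to the target, so they do not include the large spurious signals considered here.

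\smalltitle{Multiplicative Noise and Orthogonalization.}
Attraction of SGD to invariant sets and saddles through multiplicative noise is studied in~\cite{chen,ziyin}. Our scalar process is a random affine recursion, for which fractional moments are a classical tool~\cite{kesten,vervaat}. The map in Lemma~\ref{lem:orth} is a damped form of the Newton--Schulz orthogonalization step, as in Bj\"orck and Bowie~\cite{bb}. Lemma~\ref{lem:rip} combines the usual polarization argument~\cite{candes} with the classical description of the convex hull of projections~\cite{ow}. Convex decompositions of this kind were used with restricted isometries by Cai and Zhang~\cite{cz}. Our contribution is the reduction of \texttt{HeteroSGD} to these elementary tools.

\section{Main Results}

\subsection{Problem Formulation}

\noindent\textbf{Data Generating Process.}
Environments $e_0,e_1,\ldots$ are drawn independently from a distribution $D$. The batch at time $t$ consists of symmetric matrices $\mX_1^{(e_t)},\ldots,\mX_m^{(e_t)}\in\R^{d\times d}$ and responses
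\[
y_i^{(e_t)}=\langle\mX_i^{(e_t)},\As+\mA^{(e_t)}\rangle .
\]

\smalltitle{Algorithm.}
\texttt{HeteroSGD} starts from $\mU_0=\alpha\mI_d$ and, for $0\le t<T$, sets
\begin{equation}\label{eq:alg}
\mU_{t+1}=\mU_t-\frac{\eta}{m}\sum_{i=1}^m\Big(\langle\mX_i^{(e_t)},\mU_t\mU_t^\top\rangle-y_i^{(e_t)}\Big)\mX_i^{(e_t)}\mU_t .
\end{equation}

\subsection{Assumptions}

The following are Assumptions 1--3 of~\cite{xgf}. Throughout, $r=r_1+r_2$.

\begin{assumption}[Subspaces]\label{as:space}
We have $\As=\Us\Ust$ and $\mA^{(e)}=\Vs\mSigma^{(e)}\Vst$, where $\Us\in\R^{d\times r_1}$ and $\Vs\in\R^{d\times r_2}$ have orthonormal columns, $\mSigma^{(e)}$ is symmetric, and $\|\Ust\Vs\|\le\epsilon_1$. For a large absolute constant $C_a$, we have $\min\{r_1,r_2\}\ge C_a\log^4d$ and $d\ge r^{C_a}$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:sigma}
There are constant-level quantities $M_1,M_2$ and an absolute constant $c_o$ such that, for all $i$ and $e$,
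\[
|\mSigma^{(e)}_{ii}|<M_1,\qquad
\var_{D}[\mSigma^{(e)}_{ii}]>M_2\big(1+|\E_{D}\mSigma^{(e)}_{ii}|\big),\qquad
\sum_{j\ne i}|\mSigma^{(e)}_{ij}|\le\kappa:=\frac{c_o}{r_2^2M_2^{1.5}} .
\]
\end{assumption}

\begin{assumption}[Restricted Isometry Property, RIP]\label{as:rip}
For every batch and every symmetric $\mM$ of rank at most $4r$,
\[
\Big|\frac1m\sum_{i=1}^m\langle\mX_i^{(e_t)},\mM\rangle^2-\|\mM\|_F^2\Big|\le\delta\|\mM\|_F^2,
\qquad\text{where}\quad
\delta\lesssim\frac{1}{(M_2\log d)^{1.5}\,r_2^{2.5}\sqrt r}.
\]
\end{assumption}

The constant $c_o$ and the constant implicit in Assumption~\ref{as:rip} may be arbitrary, with $C_a$ large in terms of them. The only consequence of ``constant-level'' that we use is $M_2\le d^{1/4}$. Even this is unnecessary when $\delta\ge\sqrt d\,\alpha$.

\subsection{Convergence Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{as:space}--\ref{as:rip} hold with $\epsilon_1<\delta/2$, and put $\ds=(M_2\log d)^{1.5}\,r_2^2\sqrt r\,\delta$. Take any $\eta\in(\frac{24}{M_2},\frac1{64M_1})$ and $\alpha\in(d^{-4},d^{-2})$, and let $T=\lceil4\eta^{-1}\log(1/\alpha)\rceil$. Then, with probability at least $0.995$,
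\begin{equation}\label{eq:main}
\|\mU_T\mU_T^\top-\As\|_F\le C\big(\ds\log d+\sqrt d\,\alpha^2\big)
\end{equation}
for an absolute constant $C$.
\end{theorem}

For comparison, \cite[Theorem 2]{xgf} asserts that, with probability above $0.99$,
\begin{equation}\label{eq:old}
\|\mU_T\mU_T^\top-\As\|_F\le C\max\big\{(\ds)^2\sqrt{r_1}M_1^2,\ \ds M_1\big\}\log^2d .
\end{equation}
Here an absolute factor in their definition of $\ds$ has been absorbed into $C$. The hypotheses force $M_1>1$, so the first term of \eqref{eq:main} improves on \eqref{eq:old} by a factor of at least $M_1\log d$. The next proposition accounts for the second term.

\begin{proposition}[The Initialization Term]\label{prop:floor}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] If $m<d(d+1)/2$, then $\delta\ge1/d$.
\item[(b)] For any admissible values of $d,r_1,r_2,M_1,M_2,\delta,\eta,\alpha$, there is an instance in which $\|\mU_t\mU_t^\top-\As\|_F\ge\sqrt d\,\alpha^2/8$ surely, for all $t\le1/(2\eta\alpha^2)$.
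\end{itemize}
\end{proposition}

Since $\sqrt d\,\alpha^2<d^{-3.5}$ and $\ds\ge\delta$, part (a) shows that \eqref{eq:main} implies \eqref{eq:old} for all underdetermined batches. This includes the regime $m\ll d^2$ that motivates~\cite{xgf}.

Part (b) shows that \eqref{eq:old}, read literally, fails as $\delta\to0$. The original proof excludes that range by using $d^{-1}\ll\delta^2r^{1.5}$ in the proof of its Lemma 13. Part (b) also shows that we lose nothing: if \eqref{eq:old} is valid for given parameter values, its right side must be at least $\sqrt d\,\alpha^2/8$. Hence \emph{Theorem~\ref{thm:main} gives \eqref{eq:old}, up to the absolute constant, for all parameter values for which \eqref{eq:old} is true.}

\section{Proof Sketch}\label{sec:sketch}

We derive here the exact identities behind the proof. The estimates are in Appendix~\ref{app:main}. Write $\mA_t=\mA^{(e_t)}$ and define
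\[
\mathsf E_t(\mM)=\frac1m\sum_{i=1}^m\langle\mX_i^{(e_t)},\mM\rangle\mX_i^{(e_t)}-\mM,
\qquad
\mE_t=\mathsf E_t(\mU_t\mU_t^\top-\As-\mA_t).
\]
Then \eqref{eq:alg} reads
\begin{equation}\label{eq:update}
\mU_{t+1}=\mU_t+\eta(\As+\mA_t-\mE_t)\mU_t-\eta\,\mU_t\mU_t^\top\mU_t .
\end{equation}
With exact measurements and no spurious signal, the invariant part would have size $\rho_t$, where
\[
\rho_0=\alpha,\qquad\rho_{t+1}=(1+\eta-\eta\rho_t^2)\rho_t .
\]
We define the \emph{rescaled signal} $\mS_t$, its \emph{orthonormality defect} $\mB_t$, and the \emph{nuisance part} $\mN_t$ by
\[
\mS_t=\rho_t^{-1}\Ust\mU_t,\qquad\mB_t=\mS_t\mS_t^\top-\mI_{r_1},\qquad\mN_t=(\mI-\As)\mU_t .
\]
In particular $\mS_0=\Ust$ and $\mB_0=0$. Since $\As$ is a projection,
\begin{equation}\label{eq:gram}
\mU_t=\rho_t\Us\mS_t+\mN_t,\qquad\mU_t^\top\mU_t=\rho_t^2\,\mS_t^\top\mS_t+\mN_t^\top\mN_t .
\end{equation}
The measurement error and the overlap of the two subspaces enter only through
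\[
\mG_t=\big(\mA_t\As-\As\mA_t-(\mI-\As)\mE_t\big)\mU_t,\qquad
\mJ_t=\Ust(\mA_t-\mE_t)\mU_t .
\]
Indeed, multiplying \eqref{eq:update} on the left by $\mI-\As$ gives
\begin{equation}\label{eq:N}
\mN_{t+1}=\underbrace{(\mI+\eta\mA_t)\mN_t}_{\text{Random Multiplier}}-\underbrace{\eta\,\mN_t\mU_t^\top\mU_t}_{\text{Damping}}+\underbrace{\eta\,\mG_t}_{\text{Input}} .
\end{equation}
Multiplying it instead by $\Ust$, and using \eqref{eq:gram}, gives
\[
\rho_{t+1}\mS_{t+1}=(1+\eta)\rho_t\mS_t-\eta\rho_t^3(\mI+\mB_t)\mS_t+\eta(\mJ_t-\rho_t\mS_t\mN_t^\top\mN_t).
\]
With $\theta_t=\eta\rho_t^3/\rho_{t+1}$, this becomes
\begin{equation}\label{eq:S}
\mS_{t+1}=\underbrace{(\mI-\theta_t\mB_t)\mS_t}_{\text{Orthogonalization}}+\,\eta\mF_t,
\qquad
\mF_t=\frac{\mJ_t-\rho_t\mS_t\mN_t^\top\mN_t}{\rho_{t+1}} .
\end{equation}

The growth factor $1+\eta$ has disappeared from \eqref{eq:S}. Errors in $\mB_t$ therefore only add up, over a total time $\eta T\lesssim\log d$. In \eqref{eq:N}, heterogeneity ensures that the input is amplified by at most a fixed factor $L$, whatever the damping is. We use this fact in two norms. In Frobenius norm it keeps $\mN_t$ small. In operator norm it gives $\|\mN_t\|\le L\rho_t$, which makes the division by $\rho_{t+1}$ in \eqref{eq:S} harmless even at the start.

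\section{Conclusions}

The recovery theorem for \texttt{HeteroSGD} follows from the stability of one random linear recursion and the monotonicity of one orthogonalization step. The favorable event depends only on the environments, so the measurements may even be chosen adaptively, subject to RIP. The rescaling uses the equality of the nonzero eigenvalues of $\As$, which is a hypothesis of the main theorem of~\cite{xgf}. We do not treat the extension to unequal eigenvalues outlined in their appendix.

\appendix

\section{Deferred Proofs in Theorem~\ref{thm:main}}\label{app:main}

Section~\ref{app:par} fixes the parameters. Sections~\ref{app:rip}--\ref{app:orth} prove the three lemmas, and Section~\ref{app:ind} combines them.

\subsection{Parameters and the Noiseless Sequence}\label{app:par}

The step size interval is nonempty, and the variances in Assumption~\ref{as:sigma} are at most $M_1^2$. Hence $1536M_1<M_2<M_1^2$. In particular $M_1>1536$, $\eta<10^{-4}$ and $\max\{M_1,\eta^{-1}\}\le M_2$. Put $\tau=\eta T\in[1,17\log d]$ and
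\[
\gamma=3M_1\sqrt r\,\delta,\qquad
K=(400r_2\tau)^{3/2}\eta^{-1/2},\qquad
L=3\sqrt{r_2}\,K,\qquad
\beta=2L\max\{\gamma,\sqrt d\,\alpha\}.
\]
Here $\gamma$ will bound the input, $L$ the amplification, and $\beta$ the nuisance part. Direct substitution gives
\begin{equation}\label{eq:sizes}
L\gamma\lesssim\ds\lesssim r_2^{-1/2},\qquad
\kappa K\lesssim r_2^{-1/2}\log^{3/2}d,\qquad
\tau\sqrt rL^2\lesssim r^{4.5}M_2\log^4d .
\end{equation}
Recall that $r_2\ge C_a\log^4d$, $r\le d^{1/C_a}$ and $M_2\le d^{1/4}$. For large $C_a$ it follows that
\begin{equation}\label{eq:small}
2\kappa K\le1,\qquad\tau\sqrt rL^2\le\sqrt d,\qquad8\tau\beta\le1 .
\end{equation}
For the last inequality, use $\tau L\gamma\lesssim C_a^{-1/2}$ and $\tau L\sqrt d\,\alpha\le d\alpha\le1/d$.

The identity $1-\rho_{t+1}=(1-\rho_t)(1-\eta\rho_t-\eta\rho_t^2)$ shows that $\rho_t$ increases within $(0,1)$. Thus $0\le\theta_t\le\eta$. It also gives
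\[
\frac{1-\rho_{t+1}}{\rho_{t+1}}\le\frac{1-\eta\rho_t^2}{1+\eta-\eta\rho_t^2}\cdot\frac{1-\rho_t}{\rho_t}\le\frac1{1+\eta}\cdot\frac{1-\rho_t}{\rho_t}.
\]
Since $\log(1+\eta)\ge3\eta/4$, we obtain
\begin{equation}\label{eq:rho}
1-\rho_T^2\le2\alpha^{-1}(1+\eta)^{-T}\le2\alpha^2 .
\end{equation}

\subsection{Restricted Isometry Properties}\label{app:rip}

Let $\mM,\mY$ be symmetric, of rank at most $2r$ and of unit Frobenius norm. Applying RIP to $\mM+\mY$ and $\mM-\mY$ and subtracting gives $|\langle\mathsf E_t(\mM),\mY\rangle|\le\delta$. Now let $\mPi$ be a projection of rank at most $r$. For any $\mZ$, the symmetric part of $\mZ\mPi$ has rank at most $2r$ and Frobenius norm at most $\|\mZ\|_F$. Since $\mathsf E_t(\mM)$ is symmetric, duality and scaling yield
\begin{equation}\label{eq:rip}
\|\mathsf E_t(\mM)\mPi\|_F\le\delta\|\mM\|_F
\qquad\text{for all symmetric $\mM$ of rank at most $2r$.}
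\end{equation}

\begin{lemma}[Size of the Inputs]\label{lem:rip}
If $\|\mU_t\|\le2$ and $\|\mU_t\|_F^2\le4r$, then
\[
\|\mG_t\|_F\le2\gamma,\qquad\|\mG_t\|\le\gamma\|\mU_t\|,\qquad\|\mJ_t\|_F\le\gamma\|\mU_t\| .
\]
\end{lemma}

\begin{proof}
Each row of $\mSigma^{(e_t)}$ has norm at most $M_1+\kappa\le M_1+1$. So $\|\mA_t\|_F\le(M_1+1)\sqrt r$, and
\[
\|\mA_t\As\|_F=\|\As\mA_t\|_F=\|\Ust\mA_t\|_F\le\epsilon_1(M_1+1)\sqrt r\le\gamma/4 .
\]
The eigenvalue vector of $\mU_t\mU_t^\top/4$ lies in the polytope $\{x\in[0,1]^d:\sum_ix_i\le r\}$, whose vertices are $0/1$ vectors. Thus $\mU_t\mU_t^\top/4=\sum_jw_j\mPi_j$ is a convex combination of projections of rank at most $r$. By linearity, $\mE_t=\sum_jw_j\mathsf E_t(4\mPi_j-\As-\mA_t)$. Hence, for every projection $\mPi$ of rank at most $r$, \eqref{eq:rip} gives
\[
\|\mE_t\mPi\|_F\le\delta(M_1+6)\sqrt r\le\gamma/2 .
\]
Taking $\mPi$ of rank one, then $\mPi=\As$, and then $\mPi=\mPi_j$, we get
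\[
\|\mE_t\|\le\gamma/2,\qquad\|\Ust\mE_t\|_F\le\gamma/2,\qquad
\|\mE_t\mU_t\|_F^2=4\sum_jw_j\|\mE_t\mPi_j\|_F^2\le\gamma^2 .
\]
The three claims now follow from the triangle inequality.
\end{proof}

\subsection{Bounds for the Random Linear Recursion}\label{app:lin}

The next lemma is the only place where probability is used. Its event does not depend on the damping or the input, so both may be arbitrary functions of the trajectory.

\begin{lemma}[Bounded Amplification]\label{lem:linear}
With probability at least $0.995$ over $e_0,\ldots,e_{T-1}$, the following holds simultaneously for all $n\le T$ and all sequences of matrices satisfying
\begin{equation}\label{eq:Y}
\mY_{t+1}=(\mI+\eta\mA_t)\mY_t-\eta\mY_t\mH_t+\eta\mD_t,\qquad0\preceq\mH_t\preceq4\mI\qquad(0\le t<n).
\end{equation}
Let $\|\cdot\|_\bullet$ be either the operator norm or the Frobenius norm. If $\|\mY_0\|_\bullet\le b$ and $\|\mD_t\|_\bullet\le b$ for all $t<n$, then $\|\mY_n\|_\bullet\le Lb$.
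\end{lemma}

\begin{proof}
\emph{The event.} For $i\le r_2$, write $\xi_{i,t}=\mSigma^{(e_t)}_{ii}$ and define
\[
z_{i,0}=1,\qquad z_{i,t+1}=(1+\eta\xi_{i,t})z_{i,t}+\eta .
\]
Taylor's theorem gives $(1+x)^{2/3}\le1+\frac23x-\frac1{10}x^2$ for $|x|\le\frac1{64}$. We have $|\eta\xi_{i,t}|\le\frac1{64}$ and $\eta\,\E\xi_{i,t}^2\ge24|\E\xi_{i,t}|$, so $\E(1+\eta\xi_{i,t})^{2/3}\le1$. The map $x\mapsto x^{2/3}$ is subadditive, and $e_t$ is independent of the earlier environments. Therefore
\[
\Phi_t=\sum_{i=1}^{r_2}z_{i,t}^{2/3}+r_2(T-t)\eta^{2/3},\qquad0\le t\le T,
\]
is a nonnegative supermartingale, with $\Phi_0\le2r_2T\eta^{2/3}=K^{2/3}/200$. Ville's inequality~\cite{ville} states that every nonnegative supermartingale satisfies $\mathbb P(\max_t\Phi_t\ge\lambda)\le\E\Phi_0/\lambda$ for $\lambda>0$. Thus, with probability at least $0.995$, we have $z_{i,t}\le K$ for all $i$ and all $t\le T$. We work on this event.

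\emph{Spurious directions.} Let $\yb_{i,t}$ be the $i$-th row of $\Vst\mY_t$. The matrix $(1+\eta\xi_{i,t})\mI-\eta\mH_t$ lies between $0$ and $(1+\eta\xi_{i,t})\mI$. Multiplying \eqref{eq:Y} by $\Vst$ therefore gives
\[
\|\yb_{i,t+1}\|\le(1+\eta\xi_{i,t})\|\yb_{i,t}\|+\eta\kappa\max_j\|\yb_{j,t}\|+\eta b .
\]
By induction, $\|\yb_{i,t}\|\le2bz_{i,t}$ for all $i$, because under this hypothesis the last two terms sum to at most $\eta b(2\kappa K+1)\le2\eta b$. Hence $\|\Vs\Vst\mY_n\|_\bullet\le2\sqrt{r_2}Kb$.

\emph{Remaining directions.} The matrix $\mY_t^\perp=(\mI-\Vs\Vst)\mY_t$ satisfies
$\mY_{t+1}^\perp=\mY_t^\perp(\mI-\eta\mH_t)+\eta(\mI-\Vs\Vst)\mD_t$.
Since $\|\mI-\eta\mH_t\|\le1$,
\begin{equation}\label{eq:perp}
\|\mY_n^\perp\|_\bullet\le\|\mY_0\|_\bullet+\eta\sum_{t<n}\|\mD_t\|_\bullet .
\end{equation}
This is at most $(1+\tau)b\le Kb$. Adding the two parts proves the lemma.
\end{proof}

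\subsection{Bounds for the Orthogonalization Step}\label{app:orth}

\begin{lemma}[Errors Only Add]\label{lem:orth}
If $\|\mB_t\|_F\le1$ and $\eta\|\mF_t\|_F\le1$, then $\|\mB_{t+1}\|_F\le\|\mB_t\|_F+4\eta\|\mF_t\|_F$.
\end{lemma}

\begin{proof}
Put $\mZ=(\mI-\theta_t\mB_t)\mS_t$. Then $\mZ\mZ^\top-\mI=p(\mB_t)$, where
\[
p(x)=(1-\theta_tx)^2(1+x)-1=x\big[1-\theta_t(1+x)(2-\theta_tx)\big].
\]
For $|x|\le1$ the bracket lies in $[1-6\eta,1]\subset[0,1]$. So $\|\mZ\mZ^\top-\mI\|_F\le\|\mB_t\|_F\le1$, and in particular $\|\mZ\|\le\sqrt2$. Passing from $\mZ$ to $\mS_{t+1}=\mZ+\eta\mF_t$ changes $\mZ\mZ^\top$ in Frobenius norm by at most $2\sqrt2\,\eta\|\mF_t\|_F+\eta^2\|\mF_t\|_F^2\le4\eta\|\mF_t\|_F$.
\end{proof}

\subsection{Analysis of the Whole Trajectory}\label{app:ind}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:linear}. We claim that, for $0\le t\le T$,
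\begin{equation}\label{eq:ind}
\|\mN_t\|_F\le\beta,\qquad\|\mN_t\|\le L\rho_t,\qquad\|\mB_t\|_F\le8\eta t\beta .
\end{equation}
This holds at $t=0$, since $\mN_0=\alpha(\mI-\As)$ and $\mB_0=0$. Suppose it holds up to some time $t<T$. For $s\le t$, \eqref{eq:small} gives $\|\mB_s\|_F\le1$, so $\|\mS_s\|\le\sqrt2$. By \eqref{eq:gram},
\[
\|\mU_s\|^2\le2+\beta^2\le4,\qquad\|\mU_s\|_F^2\le2r_1+\beta^2\le4r,\qquad\|\mU_s\|\le2L\rho_s .
\]
Lemma~\ref{lem:rip} now gives $\|\mG_s\|_F\le2\gamma$ and $\|\mG_s\|,\|\mJ_s\|_F\le2L\gamma\rho_s\le\beta\rho_s$. Apply Lemma~\ref{lem:linear} to \eqref{eq:N}, with $\mH_s=\mU_s^\top\mU_s$, once in each norm:
\[
\|\mN_{t+1}\|_F\le L\max\{\sqrt d\,\alpha,2\gamma\}\le\beta,\qquad
\|\mN_{t+1}\|\le L\max\{\alpha,\beta\rho_t\}\le L\rho_{t+1}.
\]
Next, by \eqref{eq:S},
\begin{equation}\label{eq:F}
\|\mF_t\|_F\le2L\gamma+\|\mS_t\mN_t^\top\mN_t\|_F\le\beta+\sqrt2\beta^2\le2\beta .
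\end{equation}
Lemma~\ref{lem:orth} gives $\|\mB_{t+1}\|_F\le8\eta(t+1)\beta$, which completes the induction.

Expanding $\mU_T\mU_T^\top$ by \eqref{eq:gram}, and using $\rho_T^2\mS_T\mS_T^\top-\mI=\rho_T^2\mB_T-(1-\rho_T^2)\mI$ together with \eqref{eq:rho}, we find
\begin{equation}\label{eq:final}
\|\mU_T\mU_T^\top-\As\|_F\le\|\mB_T\|_F+2\sqrt r\,\alpha^2+2\|\mN_T\mS_T^\top\|_F+\|\mN_T^\top\mN_T\|_F .
\end{equation}

\smalltitle{Main case: $\gamma\ge\sqrt d\,\alpha$.}
By \eqref{eq:ind} and \eqref{eq:sizes}, the right side of \eqref{eq:final} is at most
\[
13\tau\beta=26\tau L\gamma\lesssim\ds\log d ,
\]
as required. This case contains all underdetermined batches, by Proposition~\ref{prop:floor}(a), and the whole range $\delta^2r^{1.5}\ge1/d$ treated by the proof in~\cite{xgf}.

\smalltitle{Nearly exact measurements: $\gamma<\sqrt d\,\alpha$.}
Here we estimate \eqref{eq:final} more carefully, to obtain the sharp term $\sqrt d\,\alpha^2$. Put
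\[
\nu=L(\alpha+2\gamma),\qquad\omega=L\gamma+\sqrt r\,\nu^2 .
\]
Since $\alpha,\gamma<d^{-3/2}$, \eqref{eq:small} gives $L\nu\le1$. Lemma~\ref{lem:linear} in operator norm gives $\|\mN_t\|\le\nu$ for all $t\le T$. As $\|\mS_t\|_F\le\sqrt{2r}$, the first inequality of \eqref{eq:F} gives $\|\mF_t\|_F\le2\omega$. By Lemma~\ref{lem:orth} and \eqref{eq:S},
\[
\|\mB_t\|_F\le8\tau\omega,\qquad\|\mS_{t+1}-\mS_t\|_F\le14\eta\tau\omega .
\]
The cross term $\mC_t=\mN_t\mS_t^\top$ starts at $\mC_0=0$. By \eqref{eq:gram} and \eqref{eq:N}, it satisfies \eqref{eq:Y} with
\[
\mH_t=\rho_t^2\mS_t\mS_t^\top,\qquad
\mD_t=(\mG_t-\mN_t\mN_t^\top\mN_t)\mS_t^\top+\eta^{-1}\mN_{t+1}(\mS_{t+1}-\mS_t)^\top .
\]
We have $\|\mD_t\|_F\le3\gamma+16\nu\tau\omega$, so Lemma~\ref{lem:linear} and $L\nu\le1$ give $\|\mC_T\|_F\le19\tau\omega$. Finally, splitting $\mN_T$ along $\Vs\Vst$ and using \eqref{eq:perp} in operator norm gives
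\[
\|\mN_T^\top\mN_T\|_F\le\sqrt r\,\nu^2+\sqrt d\,(\alpha+2\tau\gamma)^2 .
\]
By \eqref{eq:small}, $\tau\sqrt r\,\nu^2\le\sqrt d\,(\alpha+2\gamma)^2$. Hence \eqref{eq:final} is at most an absolute constant times
\[
\tau L\gamma+\sqrt d\,(\alpha+2\tau\gamma)^2\le9\tau L\gamma+2\sqrt d\,\alpha^2\lesssim\ds\log d+\sqrt d\,\alpha^2,
\]
where we used $\sqrt d\,\gamma\le1$ and $\tau\le L$.
\end{proof}

\section{Proof of Proposition~\ref{prop:floor}}

This proposition is needed only to compare \eqref{eq:main} with \eqref{eq:old}.

\begin{proof}
(a) By counting dimensions, some symmetric $\mM\ne0$ is orthogonal to every measurement in the batch, so $\mathsf E_t(\mM)=-\mM$. By \eqref{eq:rip}, $\|\mathsf E_t(\wb\wb^\top)\|\le\delta$ for every unit vector $\wb$. The spectral decomposition of $\mM$ then gives $\|\mM\|=\|\mathsf E_t(\mM)\|\le\delta d\|\mM\|$.

(b) Keep any admissible law of $\mSigma^{(e)}$ and take $\Ust\Vs=0$. Let $m=d(d+1)/2$, and let every batch be $\sqrt m$ times an orthonormal basis of the symmetric matrices. Then $\mathsf E_t=0$, so RIP holds for every $\delta>0$. For $\wb$ orthogonal to the columns of $\Us$ and $\Vs$, induction in \eqref{eq:update} gives $\mU_t\wb=\mU_t^\top\wb=a_t\wb$, where $a_0=\alpha$ and $a_{t+1}=a_t(1-\eta a_t^2)$. For $t\le1/(2\eta\alpha^2)$ we have $a_t\ge\alpha(1-\eta t\alpha^2)\ge\alpha/2$. Thus $\mU_t\mU_t^\top-\As$ has at least $d-r\ge d/4$ eigenvalues that are at least $\alpha^2/4$, which proves the bound.
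\end{proof}

\end{document}
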